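# Restricted Yielding in a Euclidean Distance Matrix: a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a Euclidean distance matrix, **EDM**, of embedding dimension $d$ in which one entry is perturbed. The restricted yielding theorem of Alfakih, Jung, Wolkowicz and Xu gives conditions for the result to be an **EDM** of the same embedding dimension. Its main conclusion is that, if this holds for all small perturbations, then all but two of the points lie in a linear manifold of dimension $d-2$. We obtain this conclusion by evaluating one inequality along one line and noting that a bounded polynomial is constant. This argument uses no eigenvalues, Schur complements or facial vectors. We prove the theorem in full, and also give a short proof of the same authors' theorem on the nearest **EDM**.

## 1 Introduction

Let $D$ be the matrix of squared distances between $k$ points that affinely span $\mathbb R^d$, and suppose that noise is added to the single distance $D_{ij}$. The error correction algorithms in [3] look for the noise by testing whether principal submatrices are **EDM**s of embedding dimension $d$. One therefore needs to know which configurations can pass this test while corrupted. This is the subject of the main theorem of that paper, [3, Theorem 5.2].

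The theorem has two parts. The first is a Schur complement criterion. The second, where the difficulty lies, describes the geometry of the points under *restricted yielding*, i.e., when every small perturbation of $D_{ij}$ passes the test. Our contribution is a direct proof of the second part.

### 1.1 Related Literature

The characterization of **EDM**s by a quadratic form is due to Schoenberg [6] and to Young and Householder [8]. For completion problems, including the case of one missing entry, see [5] and [2, Section 7.1]. Error correction for a single entry is studied in [3] and in the thesis [7]. The comparisons below are with [1] and [3].

The proof of the second part in [3] computes the eigenpairs of the centered perturbation and blocks it in an eigenbasis of the Gram matrix. It then takes a limit in a Schur complement to get an inclusion of ranges. Finally it builds a facial vector containing two prescribed eigenvectors and converts this to a configuration.

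The closest earlier work is Alfakih's study of yielding entries [1], see also [2, Section 7.2]. It provides another route. A yielding entry has parallel Gale transforms [1, Theorem 3.2]. If these are nonzero, the entry yields in only one direction [1, Theorem 4.3]. A point with zero Gale transform is outside the affine hull of the others [1, Proposition 2.1(1)]. The two theorems rest on a block form of the projected Gram matrix, the spectrum of a rank two matrix, Schur complements and case distinctions. We keep the last, elementary observation, and replace both theorems by the single substitution (3.2).

### 1.2 Outline and Main Results

Section 2 contains the notation, the identity (2.1), and a short proof of the nearest **EDM** theorem [3, Theorem 2.5].

The main theorem is proved in Section 3.1. Its second part uses only (2.1), and needs only two noise values $\pm\epsilon$, with no assumption on the perturbed embedding dimensions. For its first part we keep the block elimination of [3], since the statement itself is phrased in those terms.

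Sections 3.2 and 3.3 treat a single noise value, which gives the converse and the planar case. They are not needed for the main proof.

## 2 Problem Description and Background

We write $e$ for the vector of ones, $e_s$ for the unit vectors, and $J=I-\frac1k ee^T$. The set of **EDM**s $D=(\|p_s-p_t\|^2)$ of order $k$ is $\mathcal E^k$. The *configuration matrix* $P$ has rows $p_s^T$, and $\operatorname{edim}(D)$ is the dimension of the affine hull of the points. A *linear manifold* is an affine subspace. An *affine dependence* is a vector $z$ with $e^Tz=0$ and $P^Tz=0$.

For symmetric $D$ with zero diagonal, put $\mathcal K^\dagger(D)=-\frac12JDJ$. We quote one result from distance geometry.

**Theorem 2.1** ([6, 8]). *A symmetric matrix $D$ with zero diagonal is an **EDM** if, and only if, $\mathcal K^\dagger(D)\succeq0$. In that case $\operatorname{edim}(D)=\operatorname{rank}\mathcal K^\dagger(D)$.*

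Throughout, we fix $D\in\mathcal E^k$, a configuration $P$ of $D$, and indices $i<j$. We set
$$
E_{ij}=e_ie_j^T+e_je_i^T,\qquad D(\epsilon)=D+\epsilon E_{ij},\qquad \mathcal L=\operatorname{aff}\{p_s:s\ne i,j\}.
$$
By Theorem 2.1, $\mathcal E^k$ is closed and convex. So the *yielding interval* $T=\{\epsilon:D(\epsilon)\in\mathcal E^k\}$ is a closed interval containing $0$.

### 2.1 The Basic Identity

Expand $D_{st}=\|p_s\|^2+\|p_t\|^2-2p_s^Tp_t$. If $e^Tx=0$, the first two terms contribute nothing to $x^TDx$, and so $-\frac12x^TDx=\|P^Tx\|^2$. Hence
$$
-\tfrac12\,x^TD(\epsilon)x=\|P^Tx\|^2-\epsilon\,x_ix_j,\qquad x\in e^\perp. \tag{2.1}
$$
If $D(\epsilon)$ is an **EDM**, the same expansion for its own points shows that (2.1) is nonnegative. This is the classical inequality of negative type.

### 2.2 Nearest EDM

Let the columns of $V$ be an orthonormal basis of $e^\perp$. For symmetric $X$ of order $k-1$, define
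$$
\mathcal K_V(X)_{st}=(e_s-e_t)^TVXV^T(e_s-e_t).
$$
This map takes the positive semidefinite cone onto $\mathcal E^k$, and $D=\mathcal K_V(X_0)$ for $X_0=V^T\mathcal K^\dagger(D)V\succeq0$. Norms and adjoints of matrices refer to the trace inner product.

**Theorem 2.2** ([3, Theorem 2.5]). *Suppose that $D(\epsilon)\notin\mathcal E^k$, and let $Y=\mathcal K_V^*(E_{ij})$. Then $\epsilon\neq0$, $0\ne Y\succeq0$, and the following are equivalent:*

1. *$D$ is the nearest **EDM** to $D(\epsilon)$, i.e., $X_0$ minimizes $\|\mathcal K_V(X)-D(\epsilon)\|$ over $X\succeq0$;*
2. *$\langle X_0,Y\rangle=0$ and $\epsilon<0$;*
3. *$D_{ij}=0$ and $\epsilon<0$.*

*If they hold for one $\epsilon$, then they hold for all $\epsilon<0$.*

*Proof.* Clearly $\epsilon\ne0$. By convexity, $D$ is nearest exactly when
$$
\langle D(\epsilon)-D,\,F-D\rangle=2\epsilon(F_{ij}-D_{ij})\le0\qquad\text{for all }F\in\mathcal E^k.
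$$
The entry $F_{ij}$ ranges over $[0,\infty)$, so this is item 3. Items 2 and 3 agree because $\langle X_0,Y\rangle=\langle D,E_{ij}\rangle=2D_{ij}$. The definition of $\mathcal K_V$ gives $Y=2yy^T$ with $y=V^T(e_i-e_j)\ne0$. Finally, item 3 depends only on the sign of $\epsilon$. ∎

## 3 Hard Cases; Restricted Yielding

From now on $1\le d=\operatorname{edim}(D)\le k-2$, as in [3]. In particular $k\ge3$. The points need not be distinct or in general position.

### 3.1 The Main Theorem

**Theorem 3.1** ([3, Theorem 5.2]). *Let $\mathcal K^\dagger(D)=Q\operatorname{blkdiag}(0,\Lambda_+)Q^T$ be a spectral decomposition, with $\Lambda_+\succ0$ of order $d$. Write, with the same block sizes,*
$$
Q^T\mathcal K^\dagger(E_{ij})Q=\begin{bmatrix}\bar G_{11}&\bar G_{12}\\ \bar G_{12}^T&\bar G_{22}\end{bmatrix}.
$$
*Let $\mathcal I$ be the open interval on which $A(\epsilon)=\Lambda_++\epsilon\bar G_{22}$ is positive definite. On $\mathcal I$ put $S(\epsilon)=\bar G_{11}-\epsilon\bar G_{12}A(\epsilon)^{-1}\bar G_{12}^T$. The **EDM** condition is*
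$$
\epsilon\in\mathcal I\quad\text{and}\quad\epsilon S(\epsilon)\succeq0. \tag{3.1}
$$

1. *The solutions of (3.1) form the interval $T\cap\mathcal I$, whose closure is the yielding interval $T$. For every solution $\epsilon$:*

   *(a) $D(\epsilon)\in\mathcal E^k$ and $\operatorname{edim}(D(\epsilon))\ge d$;*

   *(b) if $\bar G_{11}=0$, then $\operatorname{edim}(D(\epsilon))=d$;*

   *(c) if $S(\epsilon)=0$, then $\operatorname{edim}(D(\epsilon))=d$.*

2. *Suppose that $D(\epsilon)$ and $D(-\epsilon)$ are **EDM**s for some $\epsilon>0$. (This holds, in particular, if $D(\epsilon)$ is an **EDM** of embedding dimension $d$ throughout an interval $(-\delta,\delta)$, $\delta>0$.) Then the linear manifold $\mathcal L$ spanned by the $k-2$ points $p_s$, $s\ne i,j$, has dimension $d-2$, and $p_i,p_j\notin\mathcal L$.*

*Proof.* **1.** For $\epsilon\in\mathcal I$, block elimination with the pivot $A(\epsilon)\succ0$ shows that $\mathcal K^\dagger(D(\epsilon))$ is congruent to $\operatorname{blkdiag}(\epsilon S(\epsilon),A(\epsilon))$. By Theorem 2.1, $\epsilon\in T$ exactly when $\epsilon S(\epsilon)\succeq0$, and then
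$$
\operatorname{edim}(D(\epsilon))=d+\operatorname{rank}(\epsilon S(\epsilon)).
$$
This gives (a) and (c). In (b), the positive semidefinite matrix $\epsilon S(\epsilon)$ equals $-\epsilon^2\bar G_{12}A(\epsilon)^{-1}\bar G_{12}^T\preceq0$, so it is zero.

For any $\epsilon\in T$, the principal block $A(\epsilon)$ is positive semidefinite. Thus $A(t\epsilon)=(1-t)\Lambda_++tA(\epsilon)\succ0$ for $0\le t<1$, and $T\cap\mathcal I$ is dense in $T$.

**2.** Since (2.1) is nonnegative for both $\epsilon$ and $-\epsilon$,
$$
\epsilon\,|x_ix_j|\le\|P^Tx\|^2\qquad\text{for all }x\in e^\perp .
$$
Let $z$ be an affine dependence, choose $\ell\ne i,j$, and substitute $x=e_i+e_j-2e_\ell+tz$. We get
$$
\epsilon\,\bigl|(1+tz_i)(1+tz_j)\bigr|\le\|p_i+p_j-2p_\ell\|^2\qquad\text{for all }t\in\mathbb R. \tag{3.2}
$$
A bounded polynomial is constant, so $z_i=z_j=0$. Thus neither $p_i$ nor $p_j$ is an affine combination of the other $k-1$ points. In particular both are outside $\mathcal L$, and adjoining $p_i$ and then $p_j$ to $\mathcal L$ raises the dimension by one each time. Hence $d=\dim\mathcal L+2$. ∎

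**Remark 3.2** (the statement in [3]). Two details of item 1 are made precise above.

First, [3] introduces $\mathcal I$ through $A(\epsilon)\succ0$, but writes it as $(-1/\lambda_{\max}(C),-1/\lambda_{\min}(C))$. Here $C=\Lambda_+^{-1/2}\bar G_{22}\Lambda_+^{-1/2}$, and a zero denominator gives an infinite endpoint. The descriptions agree when $\lambda_{\min}(C)\le0\le\lambda_{\max}(C)$. This always holds for $d\ge2$: like $x^TE_{ij}x$, the form $y^TCy$ is a product of two linear forms, so it vanishes at some $y\neq0$. For $d=1$ and $C\ne0$ the formula gives the empty set. Therefore (a)–(c) hold under either description.

Second, (3.1) describes $T$ only up to endpoints. For the points $1,-1,0$ on a line and $(i,j)=(1,2)$, we have $T=[-4,0]$ and $A(\epsilon)=2+\epsilon/2$, so $-4\notin\mathcal I$.

### 3.2 A Single Noise Value; the Converse and $d=2$

The planar result [3, Corollary 5.3] assumes only one small perturbation, of one sign. The identity (2.1) covers this case too. The underlying picture is the classical one of two points turning about the hinge $\mathcal L$. The yielding interval is computed in other coordinates in [1, Section 4], and the reflection in Corollary 3.4(ii) appears, e.g., in [4, Section 3].

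Translate the points so that $0\in\mathcal L$, and let $m=\dim\mathcal L$. Let $u,v$ be the components of $p_i,p_j$ orthogonal to $\mathcal L$, so that $d=m+\dim\operatorname{span}\{u,v\}$.

**Lemma 3.3.** *Let*
$$
M(\epsilon)=\begin{bmatrix}\|u\|^2&u^Tv-\epsilon/2\\ u^Tv-\epsilon/2&\|v\|^2\end{bmatrix}.
$$
*Then $D(\epsilon)\in\mathcal E^k$ if, and only if, $M(\epsilon)\succeq0$, i.e.,*
$$
|\epsilon-2u^Tv|\le2\|u\|\|v\|. \tag{3.3}
$$
*In that case $\operatorname{edim}(D(\epsilon))=m+\operatorname{rank}M(\epsilon)$.*

*Proof.* For $x\in e^\perp$, write $P^Tx=w+x_iu+x_jv$ with $w\in\mathcal L$. By (2.1),
$$
x^T\mathcal K^\dagger(D(\epsilon))x=\|w\|^2+\begin{bmatrix}x_i&x_j\end{bmatrix}M(\epsilon)\begin{bmatrix}x_i\\x_j\end{bmatrix}.
$$
The linear map $x\mapsto(w,x_i,x_j)$ takes $e^\perp$ onto $\mathcal L\times\mathbb R^2$. Indeed, $x_i,x_j$ can be prescribed since $k\ge3$, and adding a vector of $e^\perp$ that vanishes at $i,j$ changes $w$ by any desired element of $\mathcal L$. Also $\mathcal K^\dagger(D(\epsilon))e=0$. So $\mathcal K^\dagger(D(\epsilon))$ has the same numbers of positive and of negative eigenvalues as $\operatorname{blkdiag}(I_m,M(\epsilon))$. Now apply Theorem 2.1. ∎

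**Corollary 3.4.** *For $\epsilon\ne0$, the matrix $D(\epsilon)$ is an **EDM** of embedding dimension at most $d$ if, and only if, one of the following holds:*

*(i) $m=d-2$ and $\epsilon$ satisfies (3.3);*

*(ii) $m=d-1$ and $\epsilon=4u^Tv$, which corresponds to reflecting $p_j$ in $\mathcal L$.*

*The embedding dimension is then $d$, except that it is $d-1$ when (i) holds with equality in (3.3).*

*Proof.* If $m=d$, then $u=v=0$ and (3.3) forces $\epsilon=0$. Otherwise $M(\epsilon)$ has positive trace. If $m=d-1$, we need $M(\epsilon)$ to be positive semidefinite of rank one, i.e., $0=\det M(\epsilon)=\epsilon(u^Tv-\epsilon/4)$. If $m=d-2$, its rank is two when (3.3) is strict and one at equality. ∎

When $m=d-2$, the vectors $u,v$ are independent, so (3.3) is strict near $\epsilon=0$. Thus restricted yielding holds *exactly* when $\dim\mathcal L=d-2$.

Moreover, (ii) fails for all sufficiently small $\epsilon\neq0$. So if $d=2$ and one such $D(\epsilon)$ is an **EDM** of embedding dimension at most $2$, then $m=0$, i.e., all the points other than $p_i,p_j$ coincide. This is [3, Corollary 5.3].

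### 3.3 Example of a Hard Case

Take the configuration from [3, Section 5.2],
$$
(0,0,2),\ (0,0,0),\ (0,0,-2),\ (-2,0,0),\ (1,2,1),\ (1,-2,-1),
$$
with $(i,j)=(4,5)$ and $D_{45}=14$. Here $\mathcal L$ is the plane through the origin with normal $(2,1,0)$, and $v=-u=\frac45(2,1,0)$. Hence $u^Tv=-16/5$, and (3.3) gives $T=[-64/5,0]$. The entry can therefore range over $[6/5,14]$, with embedding dimension $3$ at the endpoints and $4$ in between. This agrees with the numerical eigenvalues reported in [3].

## 4 Conclusion

If a distance can be both increased and decreased, then (3.2) prevents any affine dependence from involving its endpoints. This fact alone gives the geometric part of the restricted yielding theorem, and the remaining part is one block elimination. The identity behind (3.2) also determines, through a matrix of order two, every noise value that preserves the embedding dimension.
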